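\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\widetilde{\mathbf{K}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{e}}
\journal{}
\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Optimality Condition for Kernel Support Vector Machine with 0-1 Soft Margin Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Huang, Shao, Chen and Li established the first-order optimality condition of the kernel support vector machine with 0-1 soft margin loss ($L_{0/1}$-KSVM). It says that a global minimizer is proximal stationary for every positive step size below the least eigenvalue of the kernel matrix, and that a proximal stationary point is a local minimizer. Existing proofs treat these two statements by unrelated arguments. We deduce both from one inequality between real numbers, in which the parabola of the usual proximal inequality is replaced by three of its tangent lines. The proof needs no derivatives, no semicontinuity, no partition of the feasible set and no result from the literature. It also gives a wider range of step sizes and an explicit neighborhood of optimality with the best constant.
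\end{abstract}
\end{frontmatter}

\section{Introduction}
The support vector machine (SVM) of Cortes and Vapnik [1] learns a decision function $f$ from samples $(\bx_i,y_i)\in\R^n\times\{+1,-1\}$, $i\in\mathbb{N}_m:=\{1,\ldots,m\}$. If every violation of the margin is charged the same price $C>0$, the training problem is
\[
\min_f\ \frac12\|f\|^2+C\sum_{i=1}^m\ell(1-y_if(\bx_i)),\qquad
\ell(s):=\begin{cases}1,&s>0,\\0,&s\le0.\end{cases}
\]
Since the 0-1 loss $\ell$ is discontinuous, the classical KKT theory does not apply. For linear $f$, Wang et al.\ [2] described minimizers through the fixed points of a thresholding map, called proximal stationary (P-stationary) points. Liu et al.\ [3] introduced the kernel model $L_{0/1}$-KSVM. Their main theorem [3, Theorem 3] has a necessity part (global minimizers are P-stationary) and a sufficiency part (P-stationary points are local minimizers). Results of this kind have been proved by two strategies.

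The first strategy is that of [2,3] and of the multiple kernel extension by Zhu and Shi [4]. Necessity comes from a quadratic upper bound for the smooth term, together with the fact that thresholding solves a proximal subproblem. Sufficiency needs a separate and longer argument. One neighborhood is chosen on which the number of violations cannot fall, and another on which the smooth term changes by at most $C$. The competing points are then divided according to whether they create a new violation.

The second strategy passes through the limiting subdifferential of the loss, and covers other and more general models [5--9]. It shows that even local minimizers are stationary. However, the step size obtained in this way depends on the minimizer, so the uniform range in [3] does not follow from it. The direct proofs of sufficiency in [5,6] again divide the competing points into cases.

In this paper, both parts are derived from a single scalar inequality. The usual proximal inequality loses a quadratic term, and this loss is the reason that sufficiency has required its own argument. For the 0-1 loss the error can be bounded by a piecewise linear function that vanishes near zero, and then the second argument is no longer needed. Our contributions are the following.\\
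(i) We give a self-contained proof of [3, Theorem 3], consisting of one scalar lemma, the expansion of a quadratic form, and two substitutions.\\
(ii) At no extra cost, the proof enlarges the range of step sizes and gives a neighborhood of optimality whose radius does not depend on $m$.\\
(iii) As a by-product, the limit theorem for the algorithm of [3] holds without the invertibility used in its original proof.

Several ingredients are not new. Testing a global minimizer against its own proximal step is the idea of the necessity proofs in [2--4]. Moving only one coordinate is borrowed from sparse optimization [10,11]. Blumensath and Davies [12] checked entry by entry that fixed points of hard thresholding locally minimize $\ell_0$-penalized least squares, and theirs is the closest precedent for our treatment of sufficiency. Separating an objective by a multiplier is the classical Lagrangian sufficiency argument [13]. What we add is inequality \eqref{key} and its use in both directions.

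Section \ref{pre} recalls the model. Section \ref{main} states the results, and Section \ref{comp} compares the proof with earlier ones. Complete proofs follow the references.

\section{Preliminary knowledge}\label{pre}
We keep the setting of [3]. Table \ref{nota} collects the symbols.

\begin{table}[htbp]
\centering
\caption{Notation.}\label{nota}
\begin{tabular}{ll}
\toprule
Symbol&Meaning\\
\midrule
$\widetilde{\bx}_i$&$(\bx_i^\top,1)^\top$\\
$\K$&$[y_iy_jk(\widetilde{\bx}_i,\widetilde{\bx}_j)]_{i,j=1}^m$, for the kernel $k$\\
$\one$&$(1,\ldots,1)^\top\in\R^m$\\
$\|\bu_+\|_0$&$\sum_{i=1}^m\ell(u_i)$\\
$\tau$&$\sqrt{2\gamma C}$, for a step size $\gamma>0$\\
$\bu_T$, $\K_T$&entries of $\bu$ and rows of $\K$ indexed by $T\subseteq\mathbb{N}_m$\\
$\overline T$&$\mathbb{N}_m\setminus T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{$L_{0/1}$-KSVM}
As in [3, Definition 2], a kernel has the form $k(\bx,\bx')=\langle\Phi(\bx),\Phi(\bx')\rangle$ for a feature map $\Phi$. Thus $\K$ is the Gram matrix of the vectors $y_i\Phi(\widetilde{\bx}_i)$, and is symmetric and positive semidefinite. The $L_{0/1}$-KSVM is
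\begin{equation}\label{model}
\begin{split}
\min_{\alpha,\bu\in\R^m}\ \ &F(\alpha;\bu):=\frac12\alpha^\top\K\alpha+C\|\bu_+\|_0\\
\text{s.t.}\ \ &\bu-\K\alpha=\one.
\end{split}
\end{equation}
Its decision function is $f(\cdot)=-\sum_i\alpha_iy_ik(\widetilde{\bx}_i,\cdot)$, so that $u_i=1-y_if(\widetilde{\bx}_i)$.

\subsection{P-stationary point}
For $\gamma>0$ and $z\in\R$, put
\begin{equation}\label{prox}
P(z):=\begin{cases}0,&0<z\le\tau,\\ z,&\text{otherwise}.\end{cases}
\end{equation}
Applied entrywise, this is the map $\mathrm{Prox}_{\gamma C\|(\cdot)_+\|_0}$ of [2,3]. We use only formula \eqref{prox}, and do not assume that it solves any minimization problem.

\begin{definition}[P-stationary point]\label{pst}
A feasible point $(\alpha^*;\bu^*)$ of \eqref{model} is P-stationary with $\gamma>0$ if
\[
u_i^*=P(z_i^*)\quad\text{for all }i\in\mathbb{N}_m,\qquad\text{where }\bz^*:=\bu^*-\gamma\alpha^*.
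\]
\end{definition}
This is [3, Definition 3], including its convention at the threshold $z=\tau$.

\section{Optimality of $L_{0/1}$-KSVM}\label{main}
\subsection{A sharpened proximal inequality}
\begin{lemma}\label{lem}
Let $s,z\in\R$ and $p=P(z)$. Then
\begin{equation}\label{key}
\gamma C[\ell(s)-\ell(p)]+(p-z)(s-p)\ \ge\ \min\{0,\ \gamma C-\tau|s-p|\}.
\end{equation}
The right side is always at least $-\frac12(s-p)^2$, and it is zero when $|s-p|\le\tau/2$.
\end{lemma}
Lemma \ref{lem} is proved in \ref{pflem}. With $-\frac12(s-p)^2$ on the right, \eqref{key} would be the usual proximal inequality. Our right side is the minimum of the tangent lines to this parabola at $s-p=0,\pm\tau$.

\subsection{First-order optimality condition}
The next statement is [3, Theorem 3], with a refinement added to each part.

\begin{theorem}\label{thm}
Let $C>0$.

(i) Suppose that $\K$ is invertible. Then every global minimizer of \eqref{model} is P-stationary with every $\gamma$ such that $0<\gamma<\lambda_{\min}(\K)$. The same holds whenever $0<\gamma<1/\max_i(\K^{-1})_{ii}$.

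(ii) If $(\alpha^*;\bu^*)$ is P-stationary with some $\gamma>0$, then it is a local minimizer of \eqref{model}. In fact, $F(\alpha;\bu)\ge F(\alpha^*;\bu^*)$ for every feasible $(\alpha;\bu)$ with $\|\bu-\bu^*\|_\infty\le\tau/2$.
\end{theorem}
Theorem \ref{thm} is proved in \ref{pfthm}. Both parts compare $\bu^*$ with a competitor $\bu$ by means of \eqref{key}. Part (i) takes $(p,s)=(u_i,u_i^*)$, and part (ii) takes $(p,s)=(u_i^*,u_i)$.

\subsection{Support vectors and the ADMM limit}
We record two consequences, neither of which is needed for Theorem \ref{thm}. First, if $\alpha_i^*\ne0$ at a P-stationary point, then $P(z_i^*)=u_i^*\ne z_i^*$, and \eqref{prox} forces $u_i^*=0$. This recovers the observation of [3] that the support vectors lie on the surfaces $f=\pm1$.

Second, [3] solves \eqref{model} by an alternating direction method of multipliers (ADMM) with parameters $\sigma,\eta>0$. Put
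\begin{gather*}
\bz^k:=\one+\K\alpha^k-\lambda^k/\sigma,\qquad \br^k:=\bu^k-\one-\K\alpha^k,\\
T_k:=\{i:\ 0<z_i^k\le\sqrt{2C/\sigma}\}.
\end{gather*}
With $T=T_k$, one step of that method satisfies
\begin{equation}\label{admm}
\begin{gathered}
\bu^{k+1}_T=0,\qquad \bu^{k+1}_{\overline T}=\bz^k_{\overline T},\qquad
\K\alpha^{k+1}=\K_T^\top(\lambda^k+\sigma\br^{k+1})_T,\\
\lambda^{k+1}_T=(\lambda^k+\eta\sigma\br^{k+1})_T,\qquad \lambda^{k+1}_{\overline T}=0.
\end{gathered}
\end{equation}

\begin{corollary}\label{cor}
If a sequence $(\alpha^k;\bu^k;\lambda^k)$ satisfying \eqref{admm} converges to $(\alpha^*;\bu^*;\lambda^*)$, then $(\alpha^*;\bu^*)$ is a local minimizer of \eqref{model}.
\end{corollary}
This is [3, Theorem 4], whose proof there inverts $\K$. The proof in \ref{pfcor} passes to the limit in the same way, but allows $\K$ to be singular.

\section{Comparisons and examples}\label{comp}
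\subsection{Comparisons with earlier proofs}
Table \ref{tab} lists the steps of the proof in [3] and what replaces them. The saving in necessity is modest, since the underlying idea is the same. The main saving is that sufficiency becomes one substitution into the lemma already used for necessity. The lemma is not an added cost: it takes the place of the derivation of the proximal formula in [2], on which [3] relies.

\begin{table}[htbp]
\centering\small
\caption{Steps in the two proofs.}\label{tab}
\begin{tabular}{lp{0.47\textwidth}p{0.31\textwidth}}
\toprule
Part&Proof in [3]&Present proof\\
\midrule
(i)&Minimizing property of \eqref{prox}, from [2]&Lemma \ref{lem}\\
&Reduced problem, Lipschitz gradient and descent lemma&Identity \eqref{id}\\
\midrule
(ii)&Convexity estimate&The same identity\\
&Signs of $\alpha^*$ on two index sets&The same lemma\\
&Radius from lower semicontinuity&Not needed\\
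&Radius from Lipschitz continuity&Not needed\\
&Partition of the feasible set, with an estimate on each piece&Not needed\\
\bottomrule
\end{tabular}
\end{table}

The later proofs known to us keep these steps or use more machinery, partly because their models are more general. The proof of [4, Theorem 5] uses both radii. The sufficiency proof of [6, Theorem 1], for a penalized problem, is elementary and explicit. It first classifies the entries in three cases, then chooses two radii, one of them depending on the dimension, and finally treats three further cases. The treatment in [7] begins by computing a limiting subdifferential through normal cones and metric subregularity.

\subsection{Sharpness of the statement}
All three examples have $m=1$, so $\K$ is a number.

\begin{example}[The bound on $\gamma$ must be strict]\rm
Let $\K=1$ and $C=\frac12$. On the feasible set $F=\frac12(u-1)^2+\frac12\ell(u)\ge\frac12$, with equality at $(\alpha^*;u^*)=(0;1)$. For $\gamma=\lambda_{\min}(\K)=1$ we have $z^*=\tau=1$, and hence $P(z^*)=0\ne u^*$.
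\end{example}

\begin{example}[The constant in $\tau/2$ is best possible]\rm
Let $\K=1$ and $\gamma=2C$, so that $\tau=2C$ and $(-1;0)$ is P-stationary. Fix $c>\frac12$. Moving to the feasible point with $u=c\tau$ changes $F$ by $C(2c^2C-2c+1)$, which is negative for small $C$.
\end{example}

\begin{example}[Semidefiniteness is needed]\rm
Let $\K=-1$, a value excluded by the definition of a kernel, and let $2\gamma C<1$. Then $(0;1)$ is P-stationary. It is not a local minimizer, because $F=C-\frac12\alpha^2$ near it.
\end{example}

\section{Conclusion}
Both halves of the optimality condition of $L_{0/1}$-KSVM follow from the scalar inequality \eqref{key}. Its right side lies above a parabola, which gives necessity, and vanishes near zero, which gives sufficiency. The discontinuity of the loss is thus handled once, on the real line.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
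[1] C. Cortes, V. Vapnik, Support-vector networks, Machine Learning 20(3) (1995) 273--297.

[2] H. Wang, Y. Shao, S. Zhou, C. Zhang, N. Xiu, Support vector machine classifier via $L_{0/1}$ soft-margin loss, IEEE Transactions on Pattern Analysis and Machine Intelligence, DOI 10.1109/TPAMI.2021.3092177; arXiv:1912.07418.

[3] J. Liu, L.-W. Huang, Y.-H. Shao, W.-J. Chen, C.-N. Li, Nonlinear kernel support vector machine with 0-1 soft margin loss, arXiv:2203.00399 (2022).

[4] B. Zhu, Y. Shi, MKL-$L_{0/1}$-SVM, arXiv:2308.12016 (2023).

[5] S. Zhou, L. Pan, N. Xiu, H. Qi, Quadratic convergence of smoothing Newton's method for 0/1 loss optimization, arXiv:2103.14987 (2021).

[6] P. Zhang, N. Xiu, Global convergence of inexact augmented Lagrangian method for zero-one composite optimization, arXiv:2112.00440 (2021).

[7] R. Lin, Y. Yao, Y. Liu, Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss, arXiv:2306.13991 (2023).

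[8] G. Li, W. Song, Newton method for soft quadratic surface support vector machine with 0-1 loss function, arXiv:2605.09361 (2026).

[9] P. Zhang, N. Xiu, H. Qi, On the stationary duality of structural composite cardinality optimization, arXiv:2605.08684 (2026).

[10] A. Beck, Y. C. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and algorithms, SIAM Journal on Optimization 23(3) (2013) 1480--1509.

[11] A. Patrascu, I. Necoara, Iteration complexity analysis of random coordinate descent methods for $\ell_0$ regularized convex problems, arXiv:1403.6622 (2014).

[12] T. Blumensath, M. E. Davies, Iterative thresholding for sparse approximations, Journal of Fourier Analysis and Applications 14 (2008) 629--654.

[13] H. Everett III, Generalized Lagrange multiplier method for solving problems of optimum allocation of resources, Operations Research 11(3) (1963) 399--417.
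\par\endgroup

\appendix
\section{Proofs of all results}

\subsection{Proof of Lemma \ref{lem}}\label{pflem}
Denote the left side of \eqref{key} by $L$, and recall that $\gamma C=\tau^2/2$.

If $0<z\le\tau$, then $p=0$ and $L=\gamma C\ell(s)-zs$. This is at least $0$ for $s\le0$, and at least $\gamma C-\tau s$ for $s>0$.

Otherwise $p=z$, and $L=\gamma C[\ell(s)-\ell(p)]\ge0$ unless $s\le0<p$. In that event $|s-p|\ge p>\tau$, so $L=-\gamma C=\gamma C-\tau^2>\gamma C-\tau|s-p|$.

The last sentence of the lemma follows from
\[
\gamma C-\tau|s-p|=\tau\left(\tfrac{\tau}{2}-|s-p|\right)=\tfrac12(\tau-|s-p|)^2-\tfrac12(s-p)^2.\tag*{$\Box$}
\]

\subsection{Proof of Theorem \ref{thm}}\label{pfthm}
For feasible points $(\alpha;\bu)$ and $(\alpha^*;\bu^*)$, put $d:=\alpha-\alpha^*$ and $t:=\bu-\bu^*=\K d$. Expanding the quadratic form gives
\begin{equation}\label{id}
\begin{gathered}
F(\alpha;\bu)-F(\alpha^*;\bu^*)=\frac12d^\top\K d+\sum_{i=1}^m\Delta_i,\\
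\Delta_i:=C[\ell(u_i)-\ell(u_i^*)]+\alpha_i^*t_i.
\end{gathered}
\end{equation}

(i) Let $(\alpha^*;\bu^*)$ be a global minimizer and fix $i$. As $\K$ is positive definite, $(\K^{-1})_{ii}\le1/\lambda_{\min}(\K)$, so either hypothesis on $\gamma$ gives $(\K^{-1})_{ii}<1/\gamma$. Form $\bu$ by replacing the $i$th entry of $\bu^*$ with $P(z_i^*)$, and set $\alpha:=\K^{-1}(\bu-\one)$. Apply Lemma \ref{lem} with $(z,p,s)=(z_i^*,u_i,u_i^*)$. Since $p-z=t_i+\gamma\alpha_i^*$ and $s-p=-t_i$, it yields $-\gamma\Delta_i-t_i^2\ge-t_i^2/2$, that is, $\Delta_i\le-t_i^2/(2\gamma)$. Also $d=\K^{-1}t$, and $t_j=\Delta_j=0$ for $j\ne i$. Hence by \eqref{id},
\[
0\le F(\alpha;\bu)-F(\alpha^*;\bu^*)\le\frac12\Big((\K^{-1})_{ii}-\frac1\gamma\Big)t_i^2.
\]
Therefore $t_i=0$, which says that $P(z_i^*)=u_i^*$.

(ii) Let $(\alpha;\bu)$ be feasible with $\|t\|_\infty\le\tau/2$. Since $u_i^*=P(z_i^*)$, Lemma \ref{lem} applies with $(z,p,s)=(z_i^*,u_i^*,u_i)$. Now $p-z=\gamma\alpha_i^*$ and $s-p=t_i$, so it reads $\gamma\Delta_i\ge0$. As $\K$ is positive semidefinite, every term on the right of \eqref{id} is nonnegative.\hfill$\Box$

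\subsection{Proof of Corollary \ref{cor}}\label{pfcor}
Let $\bar{\bz}$ and $\bar{\br}$ be the limits of $\bz^k$ and $\br^k$, so that $\bar{\bz}=\bu^*-\bar{\br}-\lambda^*/\sigma$. Some set $T$ equals $T_k$ for infinitely many $k$. Passing to the limit in \eqref{admm} along these $k$ gives
\[
\bu_T^*=\bar{\br}_T=0,\qquad \lambda^*_{\overline T}=0,\qquad \bu^*_{\overline T}=\bar{\bz}_{\overline T},\qquad \K\alpha^*=\K_T^\top\lambda_T^*=\K\lambda^*.
\]
It follows that $\bar{\br}=0$. Thus $(\alpha^*;\bu^*)$ and $(\lambda^*;\bu^*)$ are both feasible. They have the same objective value, because $\alpha^{*\top}\K\alpha^*=\alpha^{*\top}\K\lambda^*=\lambda^{*\top}\K\lambda^*$.

Take $\gamma=1/(4\sigma)$, so that $\sqrt{2C/\sigma}=2\tau$. For $i\in T$ we have $\bar z_i\in[0,2\tau]$, whence $u_i^*-\gamma\lambda_i^*=\bar z_i/4\in[0,\tau]$ and $u_i^*=0$. For $i\notin T$ we have $u_i^*-\gamma\lambda_i^*=u_i^*=\bar z_i\notin(0,2\tau)$. By \eqref{prox}, the point $(\lambda^*;\bu^*)$ is P-stationary with $\gamma$. Theorem \ref{thm}(ii) now gives $F(\alpha;\bu)\ge F(\lambda^*;\bu^*)=F(\alpha^*;\bu^*)$ for all feasible $(\alpha;\bu)$ with $\|\bu-\bu^*\|_\infty\le\tau/2$.\hfill$\Box$
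\end{document}
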